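# Nonmonotone Submodular Maximization Beyond One Half via a Correlated Rounding Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a submodular objective is defined on a huge ground set, but is a sum of submodular terms that each involve at most $k$ elements. How far above $1/2$ can its approximation ratio be pushed? For general nonnegative submodular functions, Feldman, Naor and Schwartz gave a $0.42$-approximation. The double greedy algorithm later reached $1/2$, and no larger constant is possible with polynomially many value queries.

We show that $1/2$ can be exceeded on every instance, by a margin that depends only on $k$ and not on the size $n$ of the ground set. Our first algorithm runs in time $n^{O(1)}$, uses only a value oracle for the objective, and has ratio $1/2+\Omega(1/\sqrt k)$. It applies to every nonnegative submodular function, and its margin is optimal up to a factor of $O(\sqrt{\log n})$. Our second algorithm has ratio $1/2+\Omega(1/\sqrt{\log 2k})$ and runs in polynomial time for every fixed $k$.

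## 1 Introduction

An algorithm that fixes the elements of a solution one at a time may toss a fair coin whenever it sees no reason to prefer either choice. Each toss is harmless by itself, but tossing the coins independently can be expensive. Take Max Cut on a complete bipartite graph, and let the algorithm begin with the vertices of one side. It splits them almost evenly, and about half of the edges are then lost whatever it does next. The remedy is to correlate the coins. We study how far this remedy extends to general submodular objectives.

A function $f:2^N\to\mathbb R$ is *submodular* if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B\subseteq N$. In Nonmonotone Submodular Maximization (NSM) we have a value oracle for a nonnegative submodular $f$, and we look for a set of maximum value. Let $n=|N|$. The *locality* of $f$ is the least $k\ge1$ for which we can write
$$f=\sum_q f_q ,$$
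where each $f_q$ is submodular and $f_q(S)$ depends only on $S\cap T_q$, for a set $T_q$ of size at most $k$. The terms may take negative values, and there is no limit on their number or their overlaps. Every submodular function has locality at most $n$, and cut functions of graphs have locality at most $2$.

Feldman, Naor and Schwartz [11] proved a ratio of $0.42$ for NSM, and Buchbinder et al. [5] improved it to $1/2$. We give two randomized algorithms with better ratios. In both, $c>0$ is an absolute constant, which is very small and which we do not optimize.

- The first has ratio $1/2+c/\sqrt k$ on every instance of NSM (Theorem 2). Its running time is a fixed polynomial in $n$, and it knows neither $k$ nor the terms.
- The second has ratio $1/2+c/\sqrt{\log 2k}$ (Theorem 3). Given $k$ and a value oracle, it runs in time $n^{O(k)}$. If the terms are given as tables, it runs in time polynomial in the input size for all $k$.

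Feige, Mirrokni and Vondrák [10] showed that ratio $1/2+\varepsilon$ on $k$ elements requires $\exp(\Omega(\varepsilon^2k))$ queries. Padding their instance with dummy elements has two consequences. With $n^{O(1)}$ queries, no algorithm beats $1/2+O(\sqrt{\log n/k})$ at locality $k$. Also, the ratio of our second algorithm requires $\exp(\Omega(k/\log k))$ queries. We do not know whether that ratio has the best possible order when $k$ is a constant.

### 1.1 The Correlated Rounding Algorithm

Both algorithms work with a *state*, which is a guess for the first and second moments of the $\pm1$ indicator vector of an optimal set. To round a state, we give each element a probability determined by its first moment. We then perturb these probabilities using a Gaussian vector with the guessed second moments.

The analysis follows double greedy in continuous time. One point moves up from the empty set, another moves down from $N$, and they meet at the rounded point. The perturbation adds a term that involves the Hessian of the multilinear extension along the two paths. Think of the negated Hessian as a weighted graph on $N$. The new term is a gain if this graph is heavy and the state cuts nearly all of it.

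To show that the graph is heavy, we use the structural similarity inequality of [11]. To show that it is nearly cut, we use the slack of double greedy. When that analysis is almost tight, elements of the optimum hardly reduce one another's marginal values.

### 1.2 Making Use of Locality

The slack controls the Hessian only at points that were already shifted towards the unknown optimum. The hard instance of [10] exploits this: its Hessian changes completely after a tiny shift. Our margin over $1/2$ is proportional to the length of the shift that we can account for.

A likelihood ratio argument shows that a shift of length about $1/\sqrt k$ cannot destroy much of the Hessian of a term on $k$ elements. This leads to the first algorithm.

The second algorithm rests on a different observation. The coordinates in double greedy may move at arbitrary speeds, and this changes neither the meeting point nor the bound on the slack. In the analysis we may therefore displace the path of each term by a sum of independent samples from a local distribution of solutions. Any one sample can play the role of the optimum while the others define the path. The Hessian at the displaced point then has little weight inside a typical sample. Since $O(\log k)$ samples represent all pairs of elements of a term, and their centered sum has typical size $O(\sqrt{\log k})$, we can afford shifts of length about $1/\sqrt{\log k}$.

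### 1.3 Related Work

The first constant ratios for NSM, up to $2/5$, appear in [10]. They were followed by $0.41$ [14], $0.42$ [11] and $1/2$ [5], and the last ratio was later obtained deterministically [4]. The closest earlier guarantee above $1/2$ for general functions is due to Li, Liu and Vondrák [13]. They obtain $1/2+\Omega(\varepsilon^2)$ on instances where a one-round algorithm falls below $1/2-\varepsilon$. This gives no margin on the remaining instances.

Semidefinite programming gives much better ratios for particular objectives, such as Max Cut [12] and Max Directed Cut [3]. Our second algorithm uses the basic relaxation studied by Raghavendra [16], whose general theorem does not identify its integrality gap. Austrin [2] proved Unique Games hardness of $0.695$ for sums of submodular terms of bounded arity. Du [7] studies such sums under constraints.

Several of our tools are borrowed. Lemma 2, for straight paths and without its slack term, is the three-line inequality of Ene and Nguyen [8]. They report an independent derivation by Quinn and Aggarwal, and related inequalities appear in [1, 13, 17]. Rounding by a bounded function of a Gaussian vector comes from [6, 9]. The outer loop of Section 4 is projected gradient ascent [18] on affine upper bounds, as in [15].

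**Organization.** Section 2 fixes notation and states two technical lemmata. Section 3 analyzes the rounding algorithm. Sections 4 and 5 give two ways of finding a state to round, and prove the two approximation ratios.

## 2 Preliminaries

Let $OPT=\max_S f(S)$. After running the deterministic $1/3$-approximation of [5] and rescaling, we may assume $1\le OPT\le3$; the case $OPT=0$ is trivial. We also assume that $n$ exceeds a sufficiently large constant, since smaller instances can be enumerated.

We write $\mathbf 1$ for the all-ones vector, $J$ for the all-ones matrix, $h=\mathbf 1/2$ and $o_S=2\cdot\mathbf 1_S-\mathbf 1$. The inner product of matrices is entrywise. For $z\in[0,1]^N$, the random set $R(z)$ contains each $i$ independently with probability $z_i$. The multilinear extension of $f$ is $F(z)=\mathbb E f(R(z))$, and we put $H(z)=-\nabla^2F(z)$.

For every real-valued submodular function, $H$ is entrywise nonnegative. Hence $\nabla F$ is coordinatewise nonincreasing, and $F$ is concave along nonnegative directions. Define
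$$Q=[0.01,0.99]^N,\qquad \omega_i=\partial_iF(0.01\cdot\mathbf 1)-\partial_iF(0.99\cdot\mathbf 1),\qquad \gamma(p)=\langle\mathbf 1,\nabla F(p\mathbf 1)\rangle .$$
On $Q$, the derivative $\partial_iF$ stays in an interval of length $\omega_i$. If $f\ge0$, concavity along $\mathbf 1$ gives
$$\omega(N):=\sum_i\omega_i=\gamma(0.01)-\gamma(0.99)\le200\cdot OPT .$$
A subscript $q$ indicates the same quantity for the term $f_q$. All these quantities are additive over the terms.

Let $W=[0.2,0.9]$. An affine path $Z:W\to Q$ is *rising* if every coordinate has slope at least $1/5$. The Hessian may be large at a single point, but its integral along a rising path is bounded.

**Lemma 1.** *Let $f$ be a real-valued submodular function, and let $Z,\hat Z$ be rising paths with $|Z_j(t)-\hat Z_j(t)|\le y_j$ for all $j$ and $t$. Then*
$$\int_W\sum_jH_{ij}(Z(t))\,dt\le5\omega_i\quad\text{for all } i,\qquad \int_W\|\nabla F(Z(t))-\nabla F(\hat Z(t))\|_1\,dt\le5\sum_j\omega_jy_j .$$

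*Proof.* We have $-\frac d{dt}\partial_iF(Z(t))=\sum_jH_{ij}(Z(t))Z_j'\ge\frac15\sum_jH_{ij}(Z(t))$, which gives the first bound. The second integrand is at most $\int_0^1\sum_{i,j}H_{ij}(\theta Z(t)+(1-\theta)\hat Z(t))\,y_j\,d\theta$. Each path $\theta Z+(1-\theta)\hat Z$ is rising and $H$ is symmetric, so the first bound applies. ∎

A *test* is an affine function $\ell$ on $\mathbb R^N$, with coefficients that depend linearly on $f$, such that $f(S)\le\ell(o_S)$ for every real-valued submodular $f$ and every $S$. The next lemma turns any continuous run of double greedy into a test. It is proved in Appendix A.

**Lemma 2.** *Let $X,Y:[0,1]\to[0,1]^N$ be piecewise linear paths with $X(0)=0$, $Y(0)=\mathbf 1$ and $X(1)=Y(1)=z$. Suppose that $X_i'=s_i(\frac12+d_i)$ and $Y_i'=-s_i(\frac12-d_i)$, where $s_i(t)\ge0$ and $|d_i(t)|\le\frac12$. For a real-valued submodular $f$, put $a(t)=\nabla F(X(t))$, $b(t)=-\nabla F(Y(t))$ and*
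$$\ell(v)=2F(z)-\frac{f(\varnothing)+f(N)}2+\int_0^1\sum_is_i\Big[\Big(\frac{v_i}4-d_i\Big)(a_i-b_i)-\frac{v_id_i}2(a_i+b_i)\Big]dt .$$
*Given $S$, let $Z(t)$ agree with $Y(t)$ on $S$ and with $X(t)$ elsewhere. Then*
$$f(S)\le\ell(o_S)-\int_0^1\sum_{i\in S}|Y_i'|\,\big(\partial_iF(X)-\partial_iF(Z)\big)\,dt .$$
*Every summand in the last integral is nonnegative, so $\ell$ is a test. Moreover, $a_i+b_i\ge0$.*

## 3 The Correlated Rounding Algorithm

A *state* is a pair $x=(m,C)$, where $m\in[-1,1]^N$ and $C$ is positive semidefinite with unit diagonal. Define
$$P(x)=\tfrac14\big(J+m\mathbf 1^T+\mathbf 1m^T+C\big).$$
A set $S$ gives the state $x_S=(o_S,o_So_S^T)$, for which $P(x_S)=\mathbf 1_S\mathbf 1_S^T$.

The algorithm uses an absolute constant $0<\eta\le0.01$, which is fixed in the proof of Theorem 1. In this section, the constants hidden by $O(\cdot)$ do not depend on $\eta$.

> **Correlated Rounding** $(f,m,C)$**:**
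> 1. Let $r=h+m/4$.
> 2. Repeat $n^2$ times:
>    - Draw $g\sim\mathcal N(0,C)$, and let $u_i=\eta\tanh(\eta^2g_i)$ for every $i$.
>    - Draw $R(r)$, $R(r+0.7u)$, $R(h+0.2m)$ and $R(h+0.4m)$.
> 3. Return the best set drawn.

Let $M$ be the largest of $F(r)$, $\mathbb EF(r+0.7u)$, $F(h+0.2m)$ and $F(h+0.4m)$. A random variable in $[0,3]$ is at least its mean minus $1/n$ with probability at least $1/(3n+1)$. The output therefore has expected value at least $M-O(1/n)$.

The guarantee involves two more notions. A *blur* of $F$ is a function
$$\tilde F(z)=\sum_q\mathbb E\,F_q(z+\xi_q),$$
where $f=\sum_qf_q$ is a decomposition into submodular terms and each $\xi_q$ is a random vector in $[-\eta^6,\eta^6]^N$. In particular, $F$ is a blur of itself. With a blur we associate $\tilde H=-\nabla^2\tilde F$ and the matrix
$$K=\mathbb E_g\int_W(t-0.2)\,\tilde H(U(t))\,dt,\qquad\text{where } U(t)=tr+(t-0.2)u .$$
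For all values of $g$ and $\xi_q$, the path $U+\xi_q$ is rising and lies in $[0.04,0.69]^N$.

The *mirror image* of $(f,x)$ consists of the function $\bar f(S)=f(N\setminus S)$ and the state $\bar x=(-m,C)$. We mark its quantities with a bar. Note that $\bar r=\mathbf 1-r$, $\bar F(\bar r)=F(r)$ and $\bar\omega=\omega$.

Lemmata 3 and 4 below attach four tests $\ell_1,\dots,\ell_4$ to the state $x$. The goal of this section is the following theorem.

**Theorem 1.** *Let $V\ge OPT/2$ and $0<\delta\le1$. Assume that $\ell_j(m)\ge V$ for $j=1,\dots,4$. Assume also that some blur satisfies*
$$\langle K,P(x)\rangle\le\frac{5\,(2F(r)-V)}{\delta}+10\eta\,\omega(N),\tag{1}$$
*and that the same holds for the mirror image, possibly with a different blur. Then $M\ge(\frac12+\eta^{14}\delta)V$.*

We use the following shorthand:
$$B=\sum_i\omega_i|m_i|,\qquad G=\mathbb E\int_W\langle u,\nabla F(U(t))\rangle\,dt,\qquad \Delta=\gamma(0.2)-\gamma(0.4).$$
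Thus $\bar\Delta=\gamma(0.6)-\gamma(0.8)$. The first test shows that large first moments are profitable. The second shows that $G+\bar G$ is the profit from the perturbation.

**Lemma 3.** *There are tests $\ell_1,\ell_2$ with*
$$\ell_1(m)\le2M-\frac1{800}\sum_i\omega_im_i^2,\qquad \ell_2(m)\le2M-G-\bar G+B .$$

*Proof.* Let $\ell_1$ be the test of Lemma 2 with $s_i=1$ and $d=m/4$. Then $z=r$, and the integrand at $v=m$ is $-\sum_im_i^2(a_i+b_i)/8$. We have $a_i+b_i\ge0$ for all $t$, and $a_i+b_i\ge\omega_i$ for $t\le0.01$. Since $f\ge0$, the first bound follows.

For $\ell_2$, take $s_i=1$, with $d=m/4+u$ on $W$ and $d=m/4$ elsewhere, and average the resulting test over $g$. Now $z=r+0.7u$. Outside $W$ the integrand at $v=m$ is nonpositive. On $W$ both paths lie in $Q$, so $0\le a_i+b_i\le\omega_i$, and the integrand is at most
$$-\langle u,\nabla F(X)\rangle-\langle u,\nabla F(Y)\rangle+B .$$
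On $W$ we have $X=U$, so the first term contributes $-G$. If the mirror image uses the Gaussian vector $-g$, then $\bar u=-u$ and $\bar U=\mathbf 1-Y$. Hence the second term contributes $-\bar G$. ∎

The other two tests force $F$ to be curved along the diagonal. They apply the structural similarity argument of [11] at two different points.

**Lemma 4.** *There are tests $\ell_3,\ell_4$ with $\ell_3(m)+\ell_4(m)\le3.75M+(\Delta+\bar\Delta)/4+B$.*

*Proof.* Let $p\in\{0.4,0.8\}$. Concavity along nonnegative directions gives
$$pf(S)+(1-p)f(\varnothing)\le F(p\mathbf 1_S)\le F(p\mathbf 1)-p\sum_{i\notin S}\partial_iF(p\mathbf 1),$$
$$pf(S)+(1-p)f(N)\le F\big((1-p)\mathbf 1+p\mathbf 1_S\big)\le F((1-p)\mathbf 1)+p\sum_{i\in S}\partial_iF((1-p)\mathbf 1).$$
Add these, use $F(p\mathbf 1)+F((1-p)\mathbf 1)\le2F(h)$, and divide by $2p$. We obtain the test
$$\ell(v)=\frac{F(h)}p-\frac{1-p}{2p}\big(f(\varnothing)+f(N)\big)+\frac{\gamma(1-p)-\gamma(p)}4+\frac{\langle v,\nabla F(p\mathbf 1)+\nabla F((1-p)\mathbf 1)\rangle}4 .$$
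By the mean value theorem, $F(h+pm/2)/p=F(h)/p+\langle m,\nabla F(\zeta)\rangle/2$ for some $\zeta\in Q$. Therefore
$$\ell(m)\le\frac Mp+\frac{\gamma(1-p)-\gamma(p)}4+\frac B2 .$$
Let $\ell_3,\ell_4$ be the tests for the two values of $p$, and add the two bounds. ∎

Next we show that this curvature becomes profit, unless $\langle K,P(x)\rangle$ is large.

**Lemma 5.** *For every blur, $G\ge\eta^6\big[\Delta/10-4\langle K,P(x)\rangle-O(B+\eta\,\omega(N))\big]$.*

*Proof.* We apply Lemma 1 to each term $f_q$ and each value of $\xi_q$, then average and sum. For every value of $g$ this gives
$$\int_W\sum_j\tilde H_{ij}(U)\,dt\le5\omega_i,\qquad \int_W\|\nabla\tilde F(U)-\nabla F(U)\|_1\,dt\le5\eta^6\omega(N),\tag{2}$$
$$\int_W\|\nabla\tilde F(U(t))-\nabla F(th)\|_1\,dt\le5\sum_j\omega_j\big(|m_j|/4+\eta\big).\tag{3}$$

We first express $G$ in terms of $K$. Since $\|u\|_\infty\le\eta$, replacing $F$ by $\tilde F$ in the definition of $G$ changes it by at most $5\eta^7\omega(N)$.

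The variable $u_i-\eta^3g_i$ has mean zero and absolute value at most $\eta^7|g_i|^3$, and $\partial_i\tilde F(U(t))$ stays in an interval of length $\omega_i$. So replacing the factor $u$ in the inner product by $\eta^3g$ costs another $O(\eta^7\omega(N))$.

Gaussian integration by parts gives
$$\mathbb E\big[g_i\,\partial_i\tilde F(U(t))\big]=-(t-0.2)\sum_jC_{ij}\,\mathbb E\Big[\tilde H_{ij}(U(t))\,\frac{du_j}{dg_j}\Big].$$
Here $|C_{ij}|\le1$ and $|du_j/dg_j-\eta^3|\le\eta^7g_j^2$. By the first bound in (2), which holds for each $g$, replacing $du_j/dg_j$ by $\eta^3$ costs at most $5\eta^{10}\omega(N)$ in total. Thus
$$G\ge-\eta^6\langle K,C\rangle-O(\eta^7\omega(N)).\tag{4}$$

We have $-C=J-4P(x)+m\mathbf 1^T+\mathbf 1m^T$. The matrix $K$ is symmetric and nonnegative, and its $i$th row sums to at most $5\omega_i$. Hence
$$-\langle K,C\rangle\ge\langle K,J\rangle-4\langle K,P(x)\rangle-10B.\tag{5}$$

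It remains to bound $\langle K,J\rangle$ from below. Let $\varphi(t)=\langle\mathbf 1,\nabla\tilde F(U(t))\rangle$. The slopes of $U$ are at most $1$, so $-\varphi'(t)\le\langle\tilde H(U(t)),J\rangle$. For $t\in[0.3,0.4]$ this implies
$$\varphi(t)-\varphi(t+0.5)\le10\int_W(t'-0.2)\,\langle\tilde H(U(t')),J\rangle\,dt' .$$
Integrate over $t\in[0.3,0.4]$ and take expectations. By (3), we may replace $\varphi(t)$ by $\gamma(t/2)$ at a cost of $O(B+\eta\,\omega(N))$. Since $\gamma$ is nonincreasing, we get
$$\langle K,J\rangle\ge\Delta/10-O(B+\eta\,\omega(N)).$$
Together with (4) and (5), this proves the lemma. ∎

*Proof (of Theorem 1).* Let $\varepsilon=\eta^{14}\delta$, and suppose that $M<(\frac12+\varepsilon)V$. Note that $\omega(N)\le400V$.

The test $\ell_1$ gives $\sum_i\omega_im_i^2\le1600\varepsilon V$. By Cauchy–Schwarz, $B\le800\sqrt\varepsilon\,V=O(\eta^7)V$. The tests $\ell_3$ and $\ell_4$ then give
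$$\Delta+\bar\Delta\ge8V-15M-4B\ge\big(\tfrac12-O(\eta^7)\big)V .$$
By (1), $\langle K,P(x)\rangle\le10\varepsilon V/\delta+10\eta\,\omega(N)=O(\eta)V$, and likewise for the mirror image. Applying Lemma 5 to both yields
$$G+\bar G\ge\eta^6\big(\tfrac1{20}-O(\eta)\big)V .$$
However, the test $\ell_2$ gives $G+\bar G\le2\varepsilon V+B=O(\eta^7)V$. These two bounds contradict each other if $\eta$ is a small enough absolute constant, and we fix such an $\eta$. ∎

Both applications derive (1) from the slack of double greedy. For a vector $\xi$ and a set $S$, let
$$\sigma(\xi,S)=\mathbb E_g\int_W\big\langle\mathbf 1_S,\ \nabla F(U(t)+\xi)-\nabla F(U(t)+\xi+\eta\mathbf 1_S)\big\rangle\,dt .$$
It is important that the bound on $L_\xi(m)$ in the next lemma does not depend on $\xi$.

**Lemma 6.** *For every $\xi\in[-\eta^6,\eta^6]^N$ there is a test $L_\xi$ such that, for every real-valued submodular $f$ and every $S$,*
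$$f(S)\le L_\xi(o_S)-\frac{\sigma(\xi,S)}5,\qquad L_\xi(m)\le2F(r)-\frac{f(\varnothing)+f(N)}2 .$$

*Proof.* Fix $g$, and let $\lambda_i(t)=(U_i(t)+\xi_i)/r_i$ for $t\in W$. Since $r_i\ge1/4$, we have $\lambda_i\in[0.16,0.94]$ and $\lambda_i'\ge0.96$ on $W$. Extend $\lambda_i$ linearly on both sides of $W$ so that $\lambda_i(0)=0$ and $\lambda_i(1)=1$.

Apply Lemma 2 with $X_i=\lambda_ir_i$ and $Y_i=1-\lambda_i(1-r_i)$. Then $s_i=\lambda_i'$, $d=m/4$ and $z=r$. The integrand of the test at $v=m$ is $-\sum_is_im_i^2(a_i+b_i)/8\le0$.

On $W$ we have $X=U+\xi$ and $|Y_i'|\ge1/5$. Also $Z\ge X+\eta\mathbf 1_S$ there, because $Y_i-X_i=1-\lambda_i\ge\eta$. Keep only the part of the slack that comes from $W$, use the monotonicity of $\nabla F$, and average over $g$. ∎

## 4 Round-or-Cut Algorithm

In this section only a value oracle for $f$ is available. Given a state $x$ and a number $\delta$, let $K$ be the matrix of the trivial blur $\tilde F=F$. Define an affine function of a second state $x'=(m',C')$ by
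$$\ell_5(x')=L_0(m')-\frac\delta5\Big(\langle K,P(x')\rangle-5\eta\,\omega(N)\Big).$$
Let $\ell_6(x')$ be the corresponding function of the mirror image, evaluated at $(-m',C')$. We also view $\ell_1,\dots,\ell_4$ as functions of $x'$. All six functions are built from $x$.

> **Round-or-Cut for NSM** $(f)$**:**
> 1. For every $k'=1,\dots,n$, let $\delta=\eta/(100\sqrt{k'})$ and $x=(0,I)$, and repeat $n^7+1$ times:
>    - Run Correlated Rounding on $x$.
>    - Estimate the coefficients of the functions $\ell_1,\dots,\ell_6$ built from $x$ to within $n^{-4}$.
>    - Choose the function with the smallest estimated value at $x$, and let $p$ be its estimated gradient.
>    - Replace $x$ by the Euclidean projection of $x+n^{-4}p$ onto the convex set of states.
> 2. Return the best set found.

**Remark.** Each coefficient is the mean of a polynomially bounded random variable that can be sampled with polynomially many queries. By Hoeffding's inequality, polynomially many samples make all estimates accurate with probability $1-1/n$. The projection is a semidefinite program. It suffices to find a state within distance $n^{-8}$ of the exact projection.

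**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Round-or-Cut runs in time $n^{O(1)}$, and for every nonnegative submodular $f$ it returns a set of expected value at least*
$$\Big(\frac12+\frac c{\sqrt k}\Big)OPT,$$
*where $k\le n$ is the locality of $f$.*

We first show that a short shift cannot remove much of the Hessian.

**Lemma 7.** *Let $\tau=1/(100\sqrt k)$. For all $z\in[0.04,0.96]^N$, $S\subseteq N$ and $\theta\in[0,1]$, the following holds entrywise:*
$$H(z+\theta\tau\mathbf 1_S)+\theta H(z-\tau\mathbf 1_S)\ge H(z).$$

*Proof.* It suffices to treat one term $f_q$. An entry of $H_q(z)$ equals $\mathbb E\,\psi(R(z)\cap T_q)$ for a nonnegative function $\psi$. Let $\chi_l=1/z_l$ if $l\in R(z)$, and $\chi_l=-1/(1-z_l)$ otherwise. For $|\beta|\le1$, the same entry of $H_q(z+\beta\tau\mathbf 1_S)$ equals $\mathbb E[\psi(R(z)\cap T_q)\Lambda(\beta)]$, where
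$$\Lambda(\beta)=\prod_{l\in S\cap T_q}(1+\beta\tau\chi_l).$$
Since $|\chi_l|\le25$, we have $|\tau\chi_l|\le1/4$ and $\sum_{l\in S\cap T_q}\tau^2\chi_l^2\le1/16$. Put $w=\tau\sum_{l\in S\cap T_q}\chi_l$. The inequality $1+y\ge e^{y-y^2}$, valid for $|y|\le1/2$, gives
$$\Lambda(\beta)\ge e^{\beta w-\beta^2/16}\ge1+\beta w-\beta^2/16 .$$
Hence $\Lambda(\theta)+\theta\Lambda(-1)\ge1+\theta-\theta^2/16-\theta/16\ge1$. Multiply by $\psi$ and take expectations. ∎

For the right choice of $\delta$, the two new functions are therefore upper bounds on $f$.

**Lemma 8.** *If $\delta=\eta/(100\sqrt k)$, then $f(S)\le\ell_j(x_S)$ for all $S$ and $j=1,\dots,6$.*

*Proof.* The first four functions are tests, and $\bar f$ has the same locality as $f$. So it suffices to consider $j=5$. Since $\delta=\eta\tau\le\eta$,
$$\sigma(0,S)\ge\int_0^\delta\mathbb E\int_W\big\langle H(U(t)+\alpha\mathbf 1_S),\mathbf 1_S\mathbf 1_S^T\big\rangle\,dt\,d\alpha .$$
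For $\alpha\le\delta$, Lemma 7 gives $H(U+\alpha\mathbf 1_S)\ge H(U)-\eta H(U-\tau\mathbf 1_S)$. The path $U-\tau\mathbf 1_S$ is rising, and $\mathbb E\int_WH(U)\,dt\ge K$ entrywise. By Lemma 1,
$$\sigma(0,S)\ge\delta\big(\langle K,P(x_S)\rangle-5\eta\,\omega(N)\big).$$
Now apply Lemma 6 with $\xi=0$. ∎

*Proof (of Theorem 2).* Consider the run with $k'=k$, and assume that all estimates are accurate. Let $O$ be an optimal set and $V=OPT-2/n$.

Suppose that in some iteration $\min_j\ell_j(x)<V$. The estimated values at $x$ have error $O(n^{-2})$, so the chosen function $\ell$ satisfies $\ell(x)<OPT-1/n$. Lemma 8 gives $\ell(x_O)\ge OPT$. Therefore
$$\langle p,x_O-x\rangle\ge1/n-O(n^{-2}).$$
The entries of $p$ are $O(1)$, so $\|p\|_2^2=O(n^2)$. Projection does not increase the distance to $x_O$, and its numerical error adds only $O(n^{-7})$ to the squared distance. Hence $\|x-x_O\|_2^2$ decreases by at least $2n^{-5}-O(n^{-6})\ge n^{-5}$.

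This squared distance starts at $n^2$, so it cannot decrease in this way $n^7+1$ times. Some iteration thus has $\ell_j(x)\ge V$ for all six functions. Since $L_0(m)\le2F(r)$, the inequalities for $j=5,6$ imply (1) and its mirror image.

By Theorem 1, the rounding in this iteration has expected value at least $(\frac12+\eta^{14}\delta)OPT-O(1/n)$. Inaccurate estimates cost another $O(1/n)$ in expectation. Finally, $\delta=\Omega(1/\sqrt k)$ and $k\le n$, so for large $n$ these losses are at most half of the margin. ∎

## 5 Semidefinite Algorithm

Suppose first that the terms $f_q$ are given as tables. The variables of our relaxation are a state $(m,C)$ and, for every $q$, a distribution $\mu_q$ over the subsets of $T_q$:
$$\begin{aligned}\text{maximize}\quad&\sum_q\mathbb E_{S\sim\mu_q}f_q(S)\\ \text{subject to}\quad&\mathbb E_{S\sim\mu_q}(o_S)_i=m_i,\quad \mathbb E_{S\sim\mu_q}(o_S)_i(o_S)_j=C_{ij}\qquad\text{for all } q \text{ and } i,j\in T_q .\end{aligned}$$

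If only $k$ and a value oracle are given, we use a distribution $\mu_T$ for every set $T$ of size at most $k$. We impose the same moment constraints, and require the marginal of $\mu_T$ on each $T'\subseteq T$ to be $\mu_{T'}$. Write $F(z)=\sum_{|T|\le k}\hat f(T)\prod_{i\in T}z_i$. Möbius inversion recovers these coefficients from $n^{O(k)}$ queries. The objective $\sum_T\hat f(T)\Pr_{S\sim\mu_T}[S=T]$ equals $\sum_q\mathbb E_{S\sim\mu_{T_q}}f_q(S)$ for every decomposition of locality $k$. A feasible solution therefore gives a feasible solution of the first program with the same value.

In both cases the optimum of the program is at least $OPT$.

> **Semidefinite Algorithm for NSM** $(f,k)$**:**
> 1. Find a feasible solution of the relaxation whose value $V$ is within $1/n$ of its optimum.
> 2. Return the output of Correlated Rounding on its state $x=(m,C)$.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for every nonnegative submodular $f$ of locality at most $k\le n$, the Semidefinite Algorithm returns a set of expected value at least*
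$$\Big(\frac12+\frac c{\sqrt{\log2k}}\Big)OPT .$$
*It runs in time $n^{O(k)}$ given a value oracle, and in time polynomial in the input size given the tables of the terms.*

To prove the theorem, we construct a blur that satisfies (1). The blur is used only in the analysis. Let
$$\nu=\lceil\eta^{-2}\ln(2k^2)\rceil,\qquad\delta=\eta^7/\sqrt\nu .$$
For every term, define
$$D_q=2F_q(r)-\frac{f_q(\varnothing)+f_q(N)}2-\mathbb E_{S\sim\mu_q}f_q(S),\qquad A_q(\xi)=\mathbb E_g\int_WH_q(U(t)+\xi)\,dt .$$
When any of our tests is applied to $f_q$, it depends only on the coordinates in $T_q$. Its expectation at $o_S$, for $S\sim\mu_q$, is thus its value at $m$.

**Lemma 9.** *For every $q$ there is a random vector $\xi_q\in[-\eta^6,\eta^6]^N$ such that*
$$\mathbb E\,\langle A_q(\xi_q),P(x)\rangle\le\frac{5D_q}\delta+10\eta\,\omega_q(N).$$

*Proof.* Apply Lemma 6 to $f_q$ and average over $S\sim\mu_q$. For every fixed $\xi\in[-\eta^6,\eta^6]^N$ we get
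$$\mathbb E_{S\sim\mu_q}\,\sigma_q(\xi,S)\le5D_q.\tag{6}$$
Let $\Phi(\xi)=\mathbb E_g\int_W\nabla F_q(U(t)+\xi)\,dt$. This map is coordinatewise nonincreasing, its Jacobian is $-A_q$, and $\sigma_q(\xi,S)=\langle\mathbf 1_S,\Phi(\xi)-\Phi(\xi+\eta\mathbf 1_S)\rangle$.

Draw sets $S_1,\dots,S_\nu$ from $\mu_q$ and numbers $\alpha_1,\dots,\alpha_\nu$ uniformly from $[0,1]$, all independently. Let $\pi$ clip every coordinate to $[-\eta^6,\eta^6]$, and define
$$y=\delta\sum_{l=1}^\nu\big(\alpha_l\mathbf 1_{S_l}-\mathbb E[\alpha_l\mathbf 1_{S_l}]\big),\qquad\xi_q=\pi(y).$$

Fix $l$, and let $y^l=y-\delta\alpha_l\mathbf 1_{S_l}$. This vector is independent of $(S_l,\alpha_l)$. Since $\pi(y^l+\delta\mathbf 1_{S_l})\le\pi(y^l)+\eta\mathbf 1_{S_l}$,
$$\begin{aligned}\sigma_q(\pi(y^l),S_l)&\ge\big\langle\mathbf 1_{S_l},\ \Phi(\pi(y^l))-\Phi(\pi(y^l+\delta\mathbf 1_{S_l}))\big\rangle\\&=\delta\int_0^1\sum_{i,j\in S_l}A_q\big(\pi(y^l+\delta\alpha\mathbf 1_{S_l})\big)_{ij}\cdot\mathbb I\big[\,|y^l_j+\delta\alpha|<\eta^6\,\big]\,d\alpha .\end{aligned}$$
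By independence and (6), the left side has expectation at most $5D_q$. On the right side, the integral is an expectation over $\alpha_l$, and the argument of $A_q$ becomes $\xi_q$ for every $l$. Let $\hat P_{ij}$ be the fraction of the sets $S_l$ that contain both $i$ and $j$. Averaging over $l$ gives
$$\mathbb E\sum_{i,j}A_q(\xi_q)_{ij}\,\hat P_{ij}\cdot\mathbb I\big[\,|y_j|<\eta^6\,\big]\le\frac{5D_q}\delta.\tag{7}$$

It remains to remove the indicator and to replace $\hat P$ by $P(x)$. For every outcome, $A_q(\xi_q)$ is symmetric, nonnegative and supported on $T_q\times T_q$. By Lemma 1, its $j$th column sums to at most $5(\omega_q)_j$.

The variable $y_j$ has mean zero and variance at most $\delta^2\nu=\eta^{14}$. Chebyshev's inequality gives $\Pr[|y_j|\ge\eta^6]\le\eta$. So removing the indicator adds at most $5\eta\,\omega_q(N)$ to (7).

For $i,j\in T_q$, the moment constraints give $P(x)_{ij}=\Pr_{S\sim\mu_q}[i,j\in S]$. Hoeffding's lemma and the maximal inequality for subgaussian variables yield
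$$\mathbb E\max_{i,j\in T_q}\big|\hat P_{ij}-P(x)_{ij}\big|\le\sqrt{\frac{\ln(2k^2)}{2\nu}}\le\eta .$$
So replacing $\hat P$ by $P(x)$ adds at most another $5\eta\,\omega_q(N)$. ∎

*Proof (of Theorem 3).* We have $V\ge OPT-1/n$. Apply each of the tests $\ell_1,\dots,\ell_4$ to $f_q$, average over $\mu_q$, and sum over $q$. Since tests are linear in $f$, this gives $\ell_j(m)\ge V$.

Take the blur defined by the vectors of Lemma 9. We have $0\le t-0.2\le1$ on $W$, and $P(x)_{ij}\ge0$ whenever $i,j\in T_q$. Also, $\sum_qD_q\le2F(r)-V$ because $f\ge0$. Therefore
$$\langle K,P(x)\rangle\le\sum_q\mathbb E\,\langle A_q(\xi_q),P(x)\rangle\le\frac{5\,(2F(r)-V)}\delta+10\eta\,\omega(N),$$
which is (1). Complementing the sets of each $\mu_q$ within $T_q$ gives a feasible solution of value $V$ for the mirror image, so (1) holds there too.

By Theorem 1, the output has expected value at least $(\frac12+\eta^{14}\delta)OPT-O(1/n)$. Since $\delta=\Omega(1/\sqrt{\log2k})$ and $k\le n$, the theorem follows. ∎

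## A Proof of Lemma 2

The path $X$ increases to $z$ and the path $Y$ decreases to $z$, so $X\le Z\le Y$. The monotonicity of $\nabla F$ gives
$$a_i\ge\partial_iF(Z)\ge-b_i,$$
which proves both sign claims.

The path $Z$ runs from $\mathbf 1_S$ to $z$. Let $E$ denote the slack integral in the statement of the lemma. Then
$$\begin{aligned}f(S)-F(z)&=\int_0^1\Big[\sum_{i\in S}|Y_i'|\,\partial_iF(Z)-\sum_{i\notin S}X_i'\,\partial_iF(Z)\Big]dt\\&\le\int_0^1\Big[\sum_{i\in S}s_i\big(\tfrac12-d_i\big)a_i+\sum_{i\notin S}s_i\big(\tfrac12+d_i\big)b_i\Big]dt-E .\end{aligned}$$
Integrating $\nabla F$ along $X$ and along $Y$ gives
$$F(z)-\frac{f(\varnothing)+f(N)}2=\frac12\int_0^1\sum_is_i\Big[\big(\tfrac12+d_i\big)a_i+\big(\tfrac12-d_i\big)b_i\Big]dt .$$
Subtract this identity from the preceding inequality. The coefficient of $s_i$ in the resulting integrand is
$$\big(\tfrac14-d_i\big)(a_i-b_i)-\tfrac{d_i}2(a_i+b_i)\quad\text{if } i\in S,$$
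$$\big(-\tfrac14-d_i\big)(a_i-b_i)+\tfrac{d_i}2(a_i+b_i)\quad\text{if } i\notin S.$$
These are exactly the coefficients in $\ell(o_S)$. Hence $f(S)\le\ell(o_S)-E$. ∎
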